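# Iterated Split Closures and Subsystems of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li showed that the split closure of a mixed integer linear program in $n$ variables is determined by its subsystems of at most $n$ constraints. The mixed integer hull, which is the limit of the iterated split closures, is determined by the subsystems of at most $2^n$ constraints. In this paper, we ask how many constraints are needed for the closures in between. For rational systems, iterating the first result shows that $n^k$ constraints suffice for the $k$-th split closure. We prove that this is nearly best possible: if $n\ge4$ and at least $n-2$ variables are integer, then $(n-2)^k$ constraints can be necessary, for every $k$. Furthermore, additional rounds do not restore a bound in terms of $n$. For all $K\ge k$, we construct $k+1$ constraints in three variables, two of them integer, and a point that is cut off in $k$ rounds but survives $K$ rounds when any one constraint is deleted. Finally, we conclude that the number of constraints needed is bounded independently of $k$ if and only if $n\le2$ or at most one variable is integer.

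## 1 Introduction

An intersection cut [3] is computed from a basis, so it depends on at most $n$ constraints of a problem in $n$ variables. Balas and Perregaard [4] showed that these cuts imply all lift-and-project cuts of a mixed 0-1 program. Andersen, Cornuéjols and Li [1] proved the corresponding statement for all split cuts. As a result, a point outside the split closure is already outside the split closure of some $n$ constraints.

A similar statement holds at the other end of the hierarchy. Suppose that the data are rational and that $p$ variables are integer. The iterated split closures converge to the mixed integer hull [19, 15]. A finite family of convex sets without a common mixed integer point has a subfamily of at most $2^p(n-p+1)\le 2^n$ sets without one [16, 8, 20, 17, 2]. Hence a point outside the hull is cut off, after some number of rounds, by the split closures of at most $2^n$ constraints.

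It is natural to expect a bound in terms of $n$ at every intermediate stage, at least if the subsystem is given more rounds than the full system. We show that both expectations are false.

We consider polyhedra $P=\{x\in\mathbb R^n: Ax\le b\}$ with rational $A$ and $b$, where $p$ of the variables are required to be integer. The rows are indexed by $M$. For $S\subseteq M$, the polyhedron defined by the rows in $S$ is denoted $P(S)$. A *split disjunction* has the form $\pi^Tx\le\pi_0\vee\pi^Tx\ge\pi_0+1$, where $(\pi,\pi_0)$ is integral and $\pi$ vanishes on the continuous variables. The *split closure* $SC(Q)$ of a convex set $Q$ is the intersection of the sets $\mathrm{conv}(Q\cap F)$, where $F$ ranges over the solution sets of the split disjunctions. Let $SC^0(Q):=Q$ and $SC^k(Q):=SC(SC^{k-1}(Q))$. These sets are convex, are monotone in $Q$, and contain the mixed integer points of $Q$.

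For $K\ge k\ge1$, define $h_{n,p}(k,K)$ to be the smallest $h$ such that

$$\bigcap_{S\subseteq M,\ |S|\le h}SC^K(P(S))\ \subseteq\ SC^k(P)\tag{1}$$

holds for every rational system with $n$ variables, $p$ of them integer. In words, whatever $k$ rounds cut off from the full system, $K$ rounds cut off from some $h$ constraints. We write $h_{n,p}(k):=h_{n,p}(k,k)$. In this case (1) is an equality, and the result of [1] gives $h_{n,p}(1)\le n$.

Our first contribution is a pair of bounds (Theorems 1 and 2). For $n\ge4$ and $p\ge2$,

$$\min\{p,n-2\}^k\ \le\ h_{n,p}(k)\ \le\ n^k .$$

The upper bound is a routine iteration of [1], and the content lies in the lower bound. It shows that the growth in $k$ is exponential already in dimension four. For $p\ge n-2$, which includes pure integer programs, it determines the base of the exponential up to an additive 2. For such $p$ it also gives $h_{n,p}(k)=(1-o(1))n^k$ when $k=o(n)$.

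Our second contribution (Theorem 3) is that, for $n\ge3$ and $p\ge2$,

$$h_{n,p}(k,K)\ge k+1\qquad\text{for every }K\ge k.$$

Thus at most $2^n$ constraints eventually cut off any point outside the hull, but the delay cannot be bounded by any function of $n$ and $k$. It follows that $h_{n,p}(k)$ is bounded in $k$ exactly when $p\le1$ or $n\le2$ (Corollary 1).

Earlier extensions of [1] concern a single application of a stronger disjunction. Conforti and Del Pia [11] proved that $n(f-1)$ constraints suffice when the interior of a polyhedron with $f\ge 2$ facets is removed. Dash, Günlük and Molinaro [14] showed that cross cuts cannot always be obtained from basic relaxations. Basu, Chen, Conforti and Jiang [5] used Helly numbers to bound the size of branch-and-cut certificates from below. Their argument counts constraints that are needed for *validity*, and in fixed dimension there are boundedly many of these. The constraints counted here are needed to obtain a cut within a given number of rounds. We are not aware of earlier work on this number for iterated split closures.

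Section 2 contains the upper bound and a monotonicity lemma. Section 3 gives the exponential lower bound, and Section 4 treats additional rounds. These two sections are independent of each other. Section 5 lists open questions. The proofs are in the appendix.

## 2 An upper bound from basic relaxations

We use two known results.

* **[13]** The split closure of a rational polyhedron is a rational polyhedron.
* **[1, Theorem 1]** If $A$ has rank $r$ and no zero row, then $SC(P)$ is the intersection of the sets $SC(P(B))$ over all sets $B$ of $r$ linearly independent rows.

Each cut therefore has at most $n$ parents in the preceding closure. Chvátal, Cook and Hartmann [10] used this kind of count to bound the length of a Chvátal proof in terms of its depth. Here it gives the following.

**Theorem 1** *For all $K\ge k\ge1$, we have $h_{n,p}(k,K)\le h_{n,p}(k)\le n^k$.*

Our examples have one or two continuous variables. Replacing a continuous variable by a finely spaced integer one is a familiar device. For instance, it turns the example of [13] into the tetrahedra of large split rank in [12]. We need a version that leaves the closures exactly unchanged.

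**Lemma 1** *Let $Q$ be a rational polyhedron and let $y$ be one of its continuous variables. For a positive integer $N$, let $SC_N(Q)$ be the split closure obtained when $Ny$ is also declared integer. There is an $N_0$ such that $SC_N(Q)=SC(Q)$ for every multiple $N$ of $N_0$. Consequently, $h_{n,p}(k,K)$ is nondecreasing in $n$ and in $p$.*

## 3 Exponentially many constraints for the $k$-th closure

In this section we prove the following theorem.

**Theorem 2** *Let $p\ge2$ and $k\ge1$. There is a rational system with $p$ integer variables, all restricted to $[0,2]$, and two continuous variables, together with a point $\bar q$, such that*

$$\bar q\notin SC^k(P)\qquad\text{and}\qquad \bar q\in SC^k(P(S))\ \text{ whenever }|S|<p^k .$$

*Hence $h_{n,p}(k)\ge\min\{p,n-2\}^k$ for all $n\ge4$ and $2\le p\le n$.*

The starting point is the pyramid of Cook, Kannan and Schrijver [13], taken over a $p$-dimensional simplex. As in the rank lower bounds of [13, 7, 12], a point survives one more round because, for every split, it is a convex combination of integer points and a surviving point that satisfies the disjunction. Unfolding this argument gives a $p$-ary tree of points. We add a variable that records the path from the root, so that different leaves can be given different constraints.

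**The tree.** Let $I:=\{0,\dots,p\}$. We write points as $(x,y,z)$, where $x=(x_0,\dots,x_p)$ satisfies $\sum_{i\in I}x_i=2$. The variable $x_0$ is only an abbreviation, so there are $p$ integer variables. The variables $y$ and $z$ are continuous. Let $c_i:=p^{ki}$, and define the mixed integer points

$$v_{ii}:=(2e_i,-c_i,0),\qquad v_{il}:=(e_i+e_l,0,0)\quad(i\ne l).$$

Let $T_t$ be the set of words $w=(w_0,\dots,w_t)$ over $I$ in which $w_0=0$ and consecutive letters differ. The last letter of $w$ is denoted $\ell(w)$. The children of $w$ are the $p$ words $wj$ with $j\neq\ell(w)$. The root is $o:=(0)$, and the set of leaves is $L:=T_{k+1}$.

For $\alpha\in\mathbb R^L$, let $\alpha_w$ be the sum of $\alpha_u$ over the leaves $u$ that extend $w$. Define linear functions $Y_w$, for $w\in T_0\cup\dots\cup T_k$, by

$$Y_o(\alpha):=\alpha_o,\qquad Y_{wj}(\alpha):=Y_w(\alpha)+c_i(\alpha_{wj}-\alpha_{wji}),\quad\text{where } i=\ell(w).\tag{2}$$

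For the same words, for $\alpha>0$ and for $\zeta\in\mathbb R$, let

$$q_w(\alpha,\zeta):=\Big(e_{\ell(w)}+\sum_{j\ne \ell(w)}\frac{\alpha_{wj}}{\alpha_w}e_j,\ \ \frac{Y_w(\alpha)}{\alpha_w},\ \ \frac{\zeta}{\alpha_w}\Big).$$

Call $\alpha$ *good* if $\alpha>0$ and $\alpha_{wl}>\alpha_{wjl}$ whenever $w\in T_0\cup\dots\cup T_{k-1}$ and $\ell(w),j,l$ are distinct. The good vectors form an open set. It contains the uniform vector $\alpha^0$, defined by $\alpha^0_u:=p^{-k-1}$.

**Lemma 2** *Let $\alpha$ be good. If a convex set $Q$ contains all points $v_{il}$ and all points $q_w(\alpha,\zeta)$ with $w\in T_k$, then $q_o(\alpha,\zeta)\in SC^k(Q)$.*

**The constraints.** For $w\in T_k$, let

$$\eta_w:=\frac{Y_w(\alpha^0)}{\alpha^0_w}=p^k+\frac{p-1}{p}\sum_{t=0}^{k-1}p^{\,kw_t+(k-1-t)} .$$

The exponents in this sum have distinct residues modulo $k$. Hence $\eta_w$ determines $w_0,\dots,w_{k-1}$, and the pair $(\eta_w,\ell(w))$ determines $w$. Define

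$$g_w(x,y):=2\eta_wy-\eta_w^2+x_{\ell(w)}-1 .$$

Fix an integer $\Gamma>p\max_w\eta_w$. For a rational $\epsilon>0$ to be chosen, $P$ is defined by

$$x_j\ge0,\quad z\le2x_j\qquad (j\in I),\tag{3}$$

$$y\le c_i(1-x_i)+\Gamma x_j\qquad(i,j\in I,\ i\ne j),\tag{4}$$

$$z+\epsilon\, g_w(x,y)\le x_j\qquad (w\in T_k,\ j\ne\ell(w)).\tag{5}$$

The constraints (5) are indexed by the leaves $u=wj$. The slack of constraint $u$ at $q_w(\alpha,\zeta)$, multiplied by $\alpha_w$, equals

$$\Phi_u(\alpha,\zeta):=\alpha_u-\zeta-\epsilon\,G_w(\alpha),\qquad\text{where } G_w(\alpha):=2\eta_wY_w(\alpha)-\eta_w^2\alpha_w .$$

The function $\Phi_u$ is linear in $(\alpha,\zeta)$, and $G_w$ does not depend on $\epsilon$. The next lemma is a converse of Lemma 2.

**Lemma 3** *If $SC^k(P)$ contains a point with $x_0=1$, $y=1$ and $z=\zeta>0$, then there is an $\alpha\in\mathbb R^L$ with $\alpha_o=1$ and $\Phi_u(\alpha,\zeta)\ge0$ for all $u\in L$.*

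For $\epsilon=0$, the conditions of Lemma 3 say that $\sum_u\alpha_u=1$ and that $\zeta\le\alpha_u$ for every leaf $u$. Every leaf matters in the resulting bound on $\zeta$. The terms in $\epsilon$ ensure that no constraint can do the work of another.

**Lemma 4** *For all sufficiently small rational $\epsilon>0$, the following hold.*

*(i) All points $v_{il}$ belong to $P$.*

*(ii) The system $\alpha_o=1$, $\Phi_u(\alpha,\zeta)=0$ $(u\in L)$ has a unique solution $(\alpha^*,\zeta^*)$. The vector $\alpha^*$ is good, and $\zeta^*>0$.*

*(iii) For $w\in T_k$, the point $q_w(\alpha^*,\zeta^*)$ strictly satisfies every constraint of $P$ except those of type (5) indexed by the children of $w$.*

Choose $C>0$ with $|G_w(d)|\le C\|d\|_\infty$ for all $w\in T_k$ and $d\in\mathbb R^L$. Fix $\epsilon$ as in Lemma 4, with $\epsilon C\le p^{-k-1}$.

**Lemma 5** *For all sufficiently small $\delta>0$, the point $\bar q:=q_o(\alpha^*,\zeta^*+\delta)$ is not in $SC^k(P)$, but it is in $SC^k(P(S))$ whenever $|S|<p^k$.*

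Theorem 2 follows from Lemma 5 and Lemma 1.

## 4 Subsystems with additional rounds

The example of Section 3 depends on the exact number of rounds. If $z\le\lambda x_j$ holds for all $j\in I$, with $\lambda>0$, then the disjunction $x_i\le0\vee x_i\ge1$ gives $z\le\lambda x_i/p$. When $\epsilon$ is small, $\bar q$ has $z$ close to $p^{-k-1}$ and $x_1$ close to $1/p$. So the $p+1$ constraints $z\le2x_j$ alone cut off $\bar q$ in $k+2$ rounds. In this section we show that, in general, no allowance of extra rounds leads to subsystems of bounded size.

**Theorem 3** *Let $K\ge k\ge1$. There is a system of $k+1$ inequalities with integer coefficients, in two integer variables $x_1,x_2$ and one continuous variable $z$, such that*

*(i) $z\le0$ is valid for $SC^k(P)$, and*

*(ii) $\bar q:=(\tfrac14,0,\tfrac12)$ belongs to $SC^K(P(S))$ for every proper subset $S$ of $M$.*

*Hence $h_{n,p}(k,K)\ge k+1$ for all $n\ge3$ and $2\le p\le n$.*

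By the Helly-type theorem quoted in the introduction, at most seven of these constraints already imply $z\le0$ for the mixed integer points. Nevertheless, deleting any one of the $k+1$ constraints raises the split rank of this inequality from at most $k$ to more than $K$.

Let $\pi^1,\dots,\pi^k\in\mathbb Z^2$, and let $\mu_1,\dots,\mu_k$ be positive integers. Put $\sigma^0:=0$ and $\sigma^j:=\sigma^{j-1}+\mu_j\pi^j$. Writing scalar products with a dot, the constraints are

$$(C_j)\quad z\le1+(\sigma^{j-1}-\pi^j)\cdot x\quad(j=1,\dots,k),\qquad\qquad(C_{k+1})\quad z\le\sigma^k\cdot x .$$

Each round removes one term from $\sigma^k$, by an elementary mixed integer rounding step [18].

**Lemma 6** *For every choice of the $\pi^j$ and $\mu_j$, the inequality $z\le0$ is valid for $SC^k(P)$.*

The vectors $\pi^j$ will approximate the irrational direction $(1,\sqrt2)$. Let $H:=\{x\in\mathbb R^2:x_1+\sqrt2\,x_2>0\}$. For a finite set $\mathcal T\subset\mathbb R^2$, define

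$$U(\mathcal T):=\{(x,z):x\in H,\ z<1+\tau\cdot x\ \text{ for all }\tau\in\mathcal T\}.$$

This is an open convex cone with apex $(0,0,1)$. The key lemma says that split cuts do not affect this cone, and that finitely many of its points certify this for any given point and number of rounds.

**Lemma 7** *For every $q\in U(\mathcal T)$ and every $K\ge0$, there is a finite set $W\subset U(\mathcal T)$ with $q\in SC^K(\mathrm{conv}\,W)$.*

We apply Lemma 7 to the constraints that precede $(C_j)$, and obtain a finite set $W_j$. The constraints that follow $(C_j)$ are chosen afterwards. They are made so steep, and so nearly parallel to the boundary of $H$, that they hold on $W_j$.

**Lemma 8** *The $\pi^j$ and $\mu_j$ can be chosen so that, for each $j=1,\dots,k+1$, there is a finite set $W_j$ that satisfies all constraints other than $(C_j)$ and has $\bar q\in SC^K(\mathrm{conv}\,W_j)$.*

Theorem 3 follows from Lemmas 6, 8 and 1. The coefficients depend on $K$. In the pure integer version this is unavoidable, since Bhardwaj and Narayanan [9] bound the split rank by a polynomial in the encoding length.

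Every rational polyhedron in the plane has split rank at most two when both variables are integer [6]. Together with Theorems 1 and 3, this gives a complete classification.

**Corollary 1** *The numbers $h_{n,p}(k)$, $k\ge1$, are bounded if and only if $p\le1$ or $n\le2$. In all other cases, $h_{n,p}(k,K(k))$ is unbounded for every function $K(k)\ge k$.*

In higher dimensions, the factor $k$ combines with an exponential factor.

**Corollary 2** *If $0\le s\le\min\{p-2,\ n-3,\ k-1\}$, then $h_{n,p}(k,K)\ge2^s(k-s+1)$ for every $K\ge k$.*

## 5 Conclusion

The first split closure and the mixed integer hull are both determined by subsystems whose size depends only on the dimension. We have shown that this property fails for the sequence of closures between them as soon as $n\ge3$ and $p\ge2$, even when the subsystems are allowed any prescribed number of additional rounds. For $n\ge4$ and $p\ge n-2$, the $k$-th closure needs between $(n-2)^k$ and $n^k$ constraints in the worst case. In these cases, the bound obtained by iterating the theorem on basic relaxations has little room for improvement.

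Several questions remain. We do not know the exact base of the exponential, nor whether it grows with $n$ when $p$ is fixed. For $n=3$ and $p\ge2$, our bounds are $k+1$ and $3^k$. Finally, when $K$ is large, our lower bound is linear in $k$ and the upper bound is exponential. It would be interesting to know whether polynomially many constraints suffice in fixed dimension, for a suitable $K$ depending only on $n$ and $k$.

## References

1. K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. IPCO 2002. Full version in *Mathematical Programming*, 102:457–493, 2005.
2. G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12:19–28, 2012.
3. E. Balas. Intersection cuts – a new type of cutting planes for integer programming. *Operations Research*, 19:19–39, 1971.
4. E. Balas and M. Perregaard. A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming. *Mathematical Programming*, 94:221–245, 2003.
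5. A. Basu, T. Chen, M. Conforti, and H. Jiang. Helly systems and certificates in optimization. arXiv:2111.05225.
6. A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Split cuts in the plane. *SIAM Journal on Optimization*, 31:331–347, 2021.
7. A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Mathematics of Operations Research*, 37:21–40, 2012.
8. D. E. Bell. A theorem concerning the integer lattice. *Studies in Applied Mathematics*, 56:187–188, 1977.
9. A. Bhardwaj and V. Narayanan. A polynomial bound on split rank. arXiv:2611.16231, 2026.
10. V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.
11. M. Conforti and A. Del Pia. Disjunctive programming and relaxations of polyhedra. *Mathematical Programming*, 144:307–314, 2014.
12. M. Conforti, A. Del Pia, M. Di Summa, Y. Faenza, and R. Grappe. Reverse Chvátal–Gomory rank. *SIAM Journal on Discrete Mathematics*, 29:166–181, 2015.
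13. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
14. S. Dash, O. Günlük, and M. Molinaro. On the relative strength of different generalizations of split cuts. *Discrete Optimization*, 16:36–50, 2015.
15. A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming*, 135:397–412, 2012.
16. J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3:71–85, 1973.
17. A. J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319:284–288, 1979.
18. G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.
19. J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.
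20. H. E. Scarf. An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences*, 74:3637–3641, 1977.

## A Proofs

**Proof of Theorem 1:**
The first inequality is clear. We show by induction on $k\ge0$ that $SC^k(P)$ is the intersection of the sets $SC^k(P(S))$ with $|S|\le n^k$. The case $k=0$ is trivial.

Let $k\ge1$ and $q\notin SC^k(P)$. For each $S$ with $|S|\le n^{k-1}$, choose a finite description of the rational polyhedron $SC^{k-1}(P(S))$ without zero rows. By induction, these descriptions together define $SC^{k-1}(P)$. By [1], at most $n$ of their inequalities define a polyhedron $Q$ with $q\notin SC(Q)$. Let $S'$ be the union of the sets $S$ from which these inequalities come. Then $|S'|\le n^k$ and $SC^{k-1}(P(S'))\subseteq Q$. Hence $q\notin SC^k(P(S'))$. □

**Proof of Lemma 1:**
Let $x$ denote the vector of integer variables. Clearly $SC_N(Q)\subseteq SC(Q)$, so assume $SC(Q)\neq\emptyset$. Write $SC(Q)=\mathrm{conv}(V)+R$, where $V$ is finite and $R$ is contained in the recession cone of $Q$.

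Let $F$ be the solution set of any split disjunction, let $u\in Q\cap F$, and let $r\in R$. Then $u+\lambda r\in Q\cap F$ for all large $\lambda$. Hence $\mathrm{conv}(Q\cap F)$ is closed under adding vectors of $R$, and so is $SC_N(Q)$. It therefore suffices to find, for each $q\in V$, an integer such that $q\in SC_N(Q)$ for all of its multiples $N$.

Let $G$ be the face of $Q$ that has $q$ in its relative interior. The new disjunctions are those on linear forms $\pi^Tx+\pi'Ny$ with $\pi'\in\mathbb Z\setminus\{0\}$.

*Case 1. Some vector $d$ parallel to $G$ has $x$-part $0$ and $y$-part $1$.* For large $N$, both points $q\pm d/N$ belong to $Q$. At these points the linear form differs from its value at $q$ by $\pm\pi'$. If $q$ violates the disjunction, both points satisfy it, and $q$ is their midpoint.

*Case 2. There is no such vector.* Then $y$ is an affine function of $x$ on $G$, with rational coefficients. If $N$ is a multiple of their denominators, every new disjunction agrees on $G$ with an old one, whose solution set we call $F$. We have $q\in\mathrm{conv}(Q\cap F)$. Since $G$ is a face, $q\in\mathrm{conv}(G\cap F)$, as required.

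For monotonicity in $p$, apply the first assertion to the finitely many polyhedra $SC^t(P(S))$ with $t<K$ and $S\subseteq M$, using a common $N$. Declaring $Ny$ integer then changes none of the sets in (1). Monotonicity in $n$ follows from $SC(Q\times\mathbb R)=SC(Q)\times\mathbb R$. □

**Proof of Lemma 2:**
Write $q_w$ for $q_w(\alpha,\zeta)$. Let $w\in T_t$ with $t<k$, let $i=\ell(w)$, and let $j\neq i$. We claim that

$$\alpha_wq_w=\alpha_{wj}\,q_{wj}+(\alpha_{wj}-\alpha_{wji})\,v_{ii}+\sum_{l\ne i,j}(\alpha_{wl}-\alpha_{wjl})\,v_{il}.\tag{6}$$

Since $\alpha_{wj}=\alpha_{wji}+\sum_{l\ne i,j}\alpha_{wjl}$, the coefficients on the right add up to $\alpha_w$. For $m\ne i$, the coordinate $x_m$ equals $\alpha_{wm}$ on both sides. The coordinate $x_i$ then agrees because all points satisfy $\sum_m x_m=2$. The coordinate $y$ agrees by (2), and the coordinate $z$ equals $\zeta$ on both sides. This proves (6). As $\alpha$ is good, the coefficients are positive. So $q_w$ is a convex combination of $q_{wj}$ and points $v_{il}$.

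We show by downward induction on $t$ that $q_w\in SC^{k-t}(Q)$ for $w\in T_t$. This is given for $t=k$. Let $t<k$ and $Q':=SC^{k-t-1}(Q)$. The set $Q'$ contains all $v_{il}$ and all $q_{wj}$, and hence also $q_w$.

Consider a split disjunction on $\pi^Tx$, where $\pi\in\mathbb Z^I$. For each $m\in I$, one of the $p+1$ points $q_w$, $q_{wj}$ $(j\ne i)$ has $x$-part equal to $e_m$ plus a convex combination of unit vectors. Let $\pi^+$ and $\pi^-$ be the largest and smallest entries of $\pi$. Taking $m$ with $\pi_m=\pi^+$ gives a point with $\pi^Tx\ge\pi^++\pi^-$. Taking $m$ with $\pi_m=\pi^-$ gives a point with $\pi^Tx\le\pi^++\pi^-$. Since $\pi^++\pi^-$ is an integer, these two points cannot both violate the disjunction.

So either $q_w$ satisfies the disjunction or some $q_{wj}$ does. In the second case, (6) expresses $q_w$ by points of $Q'$ that all satisfy it. Hence $q_w\in SC(Q')$. □

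**Proof of Lemma 3:**
For $w\in T_t$ and $t\le k$, we construct a weight $\alpha_w>0$ and a point $q'_w\in SC^{k-t}(P)$ with $x_{\ell(w)}(q'_w)=1$ and $z(q'_w)>0$. We start with $\alpha_o:=1$ and the given point.

Suppose $q'_w$ has been constructed, and let $i=\ell(w)$. By (3), the numbers $x_j(q'_w)$, $j\ne i$, are positive. They add up to $1$, so they lie in $(0,1)$. Put $\alpha_{wj}:=\alpha_wx_j(q'_w)$. The weights of the children add up to $\alpha_w$, so all weights come from one vector $\alpha\in\mathbb R^L$.

If $t<k$, the disjunction $x_j\le0\vee x_j\ge1$ gives points $q'_{wj}$ and $r$ in $SC^{k-t-1}(P)$, with $x_j(q'_{wj})=1$ and $x_j(r)=0$, such that

$$\alpha_wq'_w=\alpha_{wj}q'_{wj}+\rho\, r,\qquad\rho:=\alpha_w-\alpha_{wj}.$$

By (3), $z(r)\le0$. Hence $\alpha_{wj}z(q'_{wj})\ge\alpha_wz(q'_w)>0$, and the construction can continue.

The coordinate $x_i$ of the displayed equation reads $\alpha_w=\alpha_{wji}+\rho\,x_i(r)$. By (4),

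$$\rho\,y(r)\le c_i\,\rho\,(1-x_i(r))=-c_i(\alpha_{wj}-\alpha_{wji}).$$

Therefore $\alpha_{wj}\,y(q'_{wj})\ge\alpha_w\,y(q'_w)+c_i(\alpha_{wj}-\alpha_{wji})$. By induction and (2),

$$\alpha_w\,y(q'_w)\ge Y_w(\alpha)\quad\text{and}\quad\alpha_w\,z(q'_w)\ge\zeta\qquad(w\in T_k).$$

Evaluate the constraint (5) indexed by $u=wj$ at $q'_w\in P$, and multiply by $\alpha_w$. The coefficients of $y$ and $z$ are positive, so we obtain $\Phi_u(\alpha,\zeta)\ge0$. □

**Proof of Lemma 4:**
(i) Each point $v_{lm}$ has $z=0$, $y\le0$ and $0\le x_i\le2$ for all $i$. So (3) holds. Since $\eta_w\ge1$, we have $g_w\le0$ at the point, and (5) holds. For (4), if $x_i\le1$, the right-hand side is nonnegative. If $x_i=2$, the point is $v_{ii}$, and (4) holds with equality.

(ii) The system is linear and square. For $\epsilon=0$ it has the unique solution $(\alpha^0,p^{-k-1})$. So for small $\epsilon$ it has a unique solution, which tends to $(\alpha^0,p^{-k-1})$ as $\epsilon\to0$.

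(iii) Let $q^*:=q_w(\alpha^*,\zeta^*)$ and $i=\ell(w)$. Then $x_i(q^*)=1$. As $\epsilon\to0$, the other $x$-coordinates of $q^*$ tend to $1/p$, while $y\to\eta_w$ and $z\to1/p$. Hence (3) and (4) hold strictly for small $\epsilon$.

Consider the constraint (5) indexed by $w'j$, where $w'\ne w$. If $j=i$, its slack at $q^*$ tends to $1-1/p>0$. If $j\ne i$, the constraint indexed by $wj$ is tight at $q^*$. So the slack of $w'j$ equals $\epsilon\,(g_w-g_{w'})$, evaluated at $q^*$. As $\epsilon\to0$,

$$g_w-g_{w'}\ \longrightarrow\ (\eta_w-\eta_{w'})^2+\begin{cases}0&\text{if }\ell(w')=i,\\ 1-1/p&\text{otherwise.}\end{cases}$$

This limit is positive, because the pair $(\eta_w,\ell(w))$ determines $w$. □

**Proof of Lemma 5:**
Suppose $\bar q\in SC^k(P)$. Lemma 3 gives $\alpha$ with $\alpha_o=1$ and $\Phi_u(\alpha,\zeta^*+\delta)\ge0$ for all $u$. Let $d:=\alpha-\alpha^*$. By linearity,

$$d_u\ \ge\ \delta-\epsilon C\|d\|_\infty\ \ge\ \delta-\|d\|_\infty/|L|\qquad(u\in L).$$

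But $\sum_ud_u=0$, so some $u$ has $d_u\le-\|d\|_\infty/|L|$. This is a contradiction.

Now let $|S|<p^k$. For each $j=1,\dots,p$, exactly $p^k$ leaves begin with $(0,j)$. Choose one of them, $u^j$, whose constraint is not in $S$. Define $d\in\mathbb R^L$ by $d_{u^j}:=1-p^k$ for each $j$, and $d_u:=1$ for all other leaves. Put

$$\alpha:=\alpha^*+2\delta d,\qquad\zeta:=\zeta^*+\delta .$$

The weights of $o$ and of its children are the same for $\alpha$ as for $\alpha^*$. Hence $q_o(\alpha,\zeta)=\bar q$. For every leaf $u=wj$ other than $u^1,\dots,u^p$,

$$\Phi_u(\alpha,\zeta)=\delta\,(1-2\epsilon G_w(d))\ \ge\ \delta\,(1-2\epsilon Cp^k)\ \ge\ 0 .$$

There are finitely many possible vectors $d$. So for small $\delta$, independently of $S$, the vector $\alpha$ is good and the strict inequalities of Lemma 4(iii) persist. Thus $P(S)$ contains $q_w(\alpha,\zeta)$ for every $w\in T_k$. It also contains all points $v_{il}$. By Lemma 2, $\bar q\in SC^k(P(S))$. □

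**Proof of Lemma 6:**
We show by downward induction on $j$ that $z\le\sigma^j\cdot x$ is valid for $SC^{k-j}(P)$. For $j=k$, this is $(C_{k+1})$. Suppose it holds for some $j\ge1$, and consider a point of $SC^{k-j}(P)$.

If $\pi^j\cdot x\le0$, then $z\le\sigma^j\cdot x\le\sigma^{j-1}\cdot x$. If $\pi^j\cdot x\ge1$, then $(C_j)$ gives $z\le\sigma^{j-1}\cdot x$. So $z\le\sigma^{j-1}\cdot x$ is valid for $SC^{k-j+1}(P)$. For $j=0$ the claim is $z\le0$. □

**Proof of Lemma 7:**
Write $U:=U(\mathcal T)$ and $v:=(0,0,1)$. The case $K=0$ is trivial. It suffices to treat $K=1$, since one can then apply the result to each point of $W$, take the union of the resulting sets, and repeat.

Let $q=(x,z)\in U$. As $U$ is open, there is a $\delta>0$ such that the four points $q\pm\delta e_1$, $q\pm\delta e_2$ belong to $U$. Put these points and $q$ into $W$. Consider a split disjunction that $q$ violates, so that $\pi_0<\theta:=\pi\cdot x<\pi_0+1$. If $\|\pi\|_\infty\ge1/\delta$, two of the four points satisfy the disjunction and have midpoint $q$.

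Only finitely many violated disjunctions remain. For each of them we find two points of $U$ that satisfy it and have $q$ on the segment between them, and we add these points to $W$. Replacing $(\pi,\pi_0)$ by $(-\pi,-\pi_0-1)$ if necessary, assume $\pi_0\ge0$.

*Case 1. $\pi_0\ge1$.* Take the points $v+\frac{\pi_0}{\theta}(q-v)$ and $v+\frac{\pi_0+1}{\theta}(q-v)$. They belong to $U$ because $U$ is a cone with apex $v$.

*Case 2. $\pi_0=0$.* The vector $\pi$ is integral and nonzero, so it is not parallel to $(1,\sqrt2)$. Hence there is an $x'\in H$ with $\pi\cdot x'=0$. Choose $z'$ so small that $q':=(x',z')\in U$. For $\lambda>0$, let

$$q^0:=v+\lambda(q'-v),\qquad q^1:=q^0+\frac{q-q^0}{\theta}.$$

Then $q^0\in U$ and $q=(1-\theta)q^0+\theta q^1$. The form $\pi\cdot x$ takes the value $0$ at $q^0$ and the value $1$ at $q^1$. As $\lambda\to0$, the point $q^1$ tends to $v+(q-v)/\theta$, which lies in the open set $U$. So $q^1\in U$ for small $\lambda$. □

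**Proof of Lemma 8:**
Call $\pi$ *positive* on a set if $\pi\cdot x>0$ for all its points $(x,z)$. Every finite subset of $H\times\mathbb R$ has a positive integer vector, namely a multiple of a rational vector close to $(1,\sqrt2)$.

Let $\hat q:=(1,0,2)$, $V_1:=\{\bar q,\hat q\}$ and $\pi^1:=(1,0)$. Then $\pi^1$ is positive on $V_1$. The constraint $(C_1)$ reads $z\le1-x_1$, and $\bar q$ satisfies it strictly.

For $j=2,\dots,k+1$, suppose that the following hold.

* The vectors $\pi^1,\dots,\pi^{j-1}$ and the numbers $\mu_1,\dots,\mu_{j-2}$ have been chosen. These determine $(C_1),\dots,(C_{j-1})$.
* The point $\bar q$ satisfies these constraints strictly.
* The set $V_{j-1}\subset H\times\mathbb R$ is finite and contains $V_1$, and $\pi^{j-1}$ is positive on it.

Apply Lemma 7 to $\bar q$ and $\mathcal T=\{\sigma^{i-1}-\pi^i:1\le i<j\}$. This gives a finite set $W_j\subset H\times\mathbb R$ that satisfies $(C_1),\dots,(C_{j-1})$ and has $\bar q\in SC^K(\mathrm{conv}\,W_j)$. Put $V_j:=V_{j-1}\cup W_j$.

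If $j\le k$, choose $\pi^j\in\mathbb Z^2$ positive on $V_j$. The right-hand side of $(C_j)$ is

$$1+(\sigma^{j-2}-\pi^j)\cdot x+\mu_{j-1}\,\pi^{j-1}\cdot x\quad\text{if } j\le k,\qquad\qquad \sigma^{k-1}\cdot x+\mu_k\,\pi^k\cdot x\quad\text{if } j=k+1 .$$

Since $\pi^{j-1}$ is positive on $V_{j-1}$, we can choose $\mu_{j-1}$ so large that all points of $V_{j-1}$ satisfy $(C_j)$ strictly. This completes step $j$.

For $j\ge2$, the set $W_j$ satisfies $(C_i)$ for $i<j$ by construction. It satisfies $(C_i)$ for $i>j$ because $W_j\subseteq V_{i-1}$.

Finally, let $W_1:=\{(0,0,0),\hat q\}$. Both points are integral and satisfy $(C_2),\dots,(C_{k+1})$. Since $\bar q=\hat q/4$, we have $\bar q\in SC^K(\mathrm{conv}\,W_1)$. □

**Proof of Corollary 1:**
If $p=0$, then $SC(Q)=Q$. If $p=1$, every point of $SC(Q)$ is a convex combination of at most two points of $Q$ whose integer variable takes integer values. In both cases $SC^k=SC$ for all $k\ge1$, so $h_{n,p}(k)\le n$.

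If $n=p=2$, then $SC^k=SC^2$ on rational polyhedra for all $k\ge2$, by [6]. So $h_{2,2}(k)\le4$ by Theorem 1.

In all other cases $n\ge3$ and $p\ge2$, and Theorem 3 applies. □

**Proof of Corollary 2:**
By Lemma 1, we may assume $n=s+3$ and $p=s+2$. Take the system of Lemma 8 with $k-s$ in place of $k$, and introduce integer variables $t_1,\dots,t_s$. For $a\in\{0,1\}^s$, let

$$\Delta_a(t):=\sum_{i:\,a_i=0}t_i+\sum_{i:\,a_i=1}(1-t_i).$$

For each pair $(a,j)$, form a constraint by adding $\Lambda\Delta_a(t)$ to the right-hand side of $(C_j)$, where $\Lambda$ is a large integer. This gives $2^s(k-s+1)$ constraints.

The proof of Lemma 6 yields $z\le\Lambda\Delta_a(t)$ for every $a$ after $k-s$ rounds. Two such inequalities that differ only in the term $t_i$ versus $1-t_i$ give, by the disjunction $t_i\le0\vee t_i\ge1$, the inequality without this term. So $s$ more rounds yield $z\le0$.

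Now delete the constraint $(a,j)$. We have $\Delta_a(a)=0$ and $\Delta_{a'}(a)\ge1$ for $a'\ne a$. Hence, for large $\Lambda$, the set $W_j\times\{a\}$ satisfies all remaining constraints. On the subspace $t=a$, every split disjunction restricts to one in $x$. So $(\bar q,a)$ survives $K$ rounds.

The integral points $(0,0,0,a')$ with $a'\ne a$ are feasible and survive as well. The average of these $2^s$ points is $(2^{-s}\bar q,\tfrac12,\dots,\tfrac12)$. It does not depend on $(a,j)$, and it has $z>0$. So it is cut off in $k$ rounds by the full system, and survives $K$ rounds for every proper subsystem. □
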